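\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cHb}{\bar{\mathcal{H}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\der}{\mathsf{d}}
\newcommand{\toW}{\overset{W_2}{\to}}
\newcommand{\toL}{\rightsquigarrow}
\newcommand{\MLE}{\operatorname{MLE}}
\newcommand{\diag}{\operatorname{diag}}
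\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bPb}{\bar{\mathbf{P}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzb}{\bar{\mathbf{z}}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}

\title{A short proof of state evolution for empirical Bayes PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical Bayes PCA denoises the principal components of a large matrix by a
message passing iteration whose priors are refitted at every step. Zhong, Su
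and Fan proved that, in the spiked Gaussian model, the fitted priors are
consistent and the iterates follow the state evolution associated with the true
priors. We give a short, self-contained proof of this theorem. When vectors are
read at a suitably coupled random coordinate, the noise matrix converges to an
explicit operator between two $L^2$ spaces. The sample principal components
then become the fixed point of a contraction, the Onsager correction becomes an
adjoint, and consistency of the priors follows from Fatou's lemma. We assume no
state evolution theorem, and from random matrix theory we use only the bound on
the norm of a Gaussian matrix. The proof also removes the Lipschitz hypothesis
of the original theorem, so the priors may be fitted over all probability
distributions.
\end{abstract}

\section{Introduction}

The leading singular vectors of a data matrix are noisy estimates of its
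principal components (PCs) when its two dimensions are of the same order.
EB-PCA, introduced by Zhong, Su and Fan \cite{ZSF22}, sharpens these estimates
by alternating two operations. It fits a prior to the rows of the current
iterate using the nonparametric maximum likelihood estimator (NPMLE), and it
feeds the resulting posterior means into a step of Approximate Message Passing
(AMP). The main theorem about this algorithm, \cite[Theorem 5.4]{ZSF22}, says
that the fitted priors converge to the true ones, and that each iterate behaves
as a linear image of the signal plus Gaussian noise, with parameters given by a
deterministic recursion called state evolution.

The original proof has four components. The first is the theorem of
\cite{BGN12} on outlying singular values and vectors. The second is the theorem
of \cite{MV21a} on AMP with spectral initialization, which rests in turn on the
usual AMP theory and on an approximation to the law of the data given its
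outlying singular vectors. The third is an analysis of the NPMLE by a covering
argument, followed by truncation arguments for the posterior mean and its
Jacobian. The fourth is an inductive comparison of EB-PCA with an oracle
algorithm. The last three use a Lipschitz hypothesis on the posterior means.

This paper replaces all four, including the two imported theorems, by a direct
argument of a few pages. For a sketch, take the square rank-one model
\[
\bY=\frac{s}{n}\,\bu\bv^\top+\bW\in\R^{n\times n},\qquad s>1,
\]
where $\bW$ has independent $\cN(0,1/n)$ entries. The proof rests on three
ideas.
\begin{enumerate}
\item {\bf One limit for the noise matrix.} A vector read at a uniformly random
coordinate is a random variable. We couple these coordinates across $n$ so that
$\bu,\bv$ converge in $L^2$ to variables $U,V$, and so that $\bW$ and
$\bW^\top$ converge to the operators
\[
\xi+\eta^*\qquad\text{and}\qquad\eta+\xi^*.
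\]
Here $\xi$ and $\eta$ are isometries whose values are Gaussian. The limit is
built without reference to any algorithm, and it applies to every convergent
sequence of vectors, however they depend on $\bW$. Singular vectors and fitted
denoisers therefore need no decoupling from the noise, and no oracle algorithm
appears. The Onsager terms of AMP cancel the two adjoints.

\item {\bf Sample PCs from a contraction.} With $\mu=\sqrt{1-s^{-2}}$, the
equations
\[
F=\mu U+s^{-1}\xi G,\qquad G=\mu V+s^{-1}\eta F
\]
have a unique solution in $L^2$, because $s>1$. Substitution shows that $(F,G)$
is a singular pair of the limit of $\bY$, with singular value $s+s^{-1}>2$. At
most one singular value of $\bY$ exceeds $\|\bW\|$, so $(F,G)$ is the limit of
the sample PCs.

\item {\bf The likelihood controls the denoiser.} By Fatou's lemma, any vague
limit of the fitted priors has likelihood at least that of the true prior, and
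so equals it. Fatou's inequality is then an equality, which makes the fitted
negative log-likelihood uniformly integrable. By Jensen's inequality, that
function controls the posterior second moment. This gives convergence of the
denoiser and of its Jacobian together, with no Lipschitz bound.
\end{enumerate}

Section~\ref{sec:method} recalls the algorithm and Section~\ref{sec:theory}
states the results. Appendices~\ref{app:prelim}--\ref{app:SE} contain the whole
proof, for general rank and aspect ratio.

\subsection{Related literature}

The algorithm and the theorem are due to \cite{ZSF22}, building on the Bayes AMP
of \cite{MV21a}. Extensions to multimodal data appear in \cite{NM24,NLSS26}. Our
contribution is the proof and the removal of the Lipschitz hypothesis.

We construct the limit of $\bW$ by the Gaussian conditioning technique of
\cite{Bol14,BM11}. Orthogonalized forms of this technique appear in
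\cite{Lu21,LW22,MW22}. The closest is the self-contained coupling of Reeves
\cite{Ree25}, whose Theorem 2 contains a symmetric analogue of our identities
\eqref{eq:identities}. The description of a Gaussian matrix as an operator on
random variables, with a Gaussian part and a correction, comes from the Tensor
Programs of Yang and Littwin \cite{Yan20,YL23}; see \cite{CCFF22} for a related
operator limit in linear networks. We differ in exposing $\bW$ along complete
orthonormal bases chosen in advance, and in using Skorokhod's theorem to obtain
a limit valid for all vectors at once. The choice of bases also avoids
degenerate Gram matrices, which are handled by perturbation in \cite{JM13}.

The limits of the outliers and their overlaps with the signal are classical
\cite{Pau07,BGN12}. The idea of reaching the sample PCs through a linear AMP
iteration is developed in \cite{MV21b,ZWF21,ZJVM23}, reviewed in
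\cite[Remark 3]{Zha26}, and used informally in \cite[Appendix C.1]{ZSF22}. Our
contraction is that iteration, carried out in the limit space.

Proving consistency of maximum likelihood by compactification goes back to
\cite{Wal49,KW56}. Bounds on posterior moments by the log-density, of the form
\eqref{eq:jensen}, are from \cite{JZ09,SG20}. Rates for the NPMLE with
correlated or approximately Gaussian data were recently obtained in
\cite{HZ26,CDI26}, and \cite{CDI26} also gives general conditions for
consistency without rates.

\section{The EB-PCA method}\label{sec:method}

All definitions in this section are those of \cite{ZSF22}, except that we also
allow an approximate NPMLE.

\subsection{Model}

The data are
\begin{equation}\label{eq:model}
\bY=\frac1n\,\bU S\bV^\top+\bW\in\R^{n\times d},\qquad
S=\diag(s_1,\ldots,s_k),\qquad \gamma=d/n,
\end{equation}
where $\bU\in\R^{n\times k}$ and $\bV\in\R^{d\times k}$ have columns $\bu_i$ and
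$\bv_i$. Denote the top singular values of $\bY$ by
$\sqrt\gamma\lambda_1\geq\cdots\geq\sqrt\gamma\lambda_k$. The sample PCs
$\bF=(\bff_1,\ldots,\bff_k)$ and $\bG=(\bg_1,\ldots,\bg_k)$ are the
corresponding left and right singular vectors, with
\[
\|\bff_i\|^2=n,\qquad \|\bg_i\|^2=d,\qquad
\bu_i^\top\bff_i\geq0,\qquad \bv_i^\top\bg_i\geq0.
\]
For $s>\gamma^{-1/4}$, define four numbers in $(0,1)$ by
\begin{equation}\label{eq:sigma}
\sigma(s)^2=1-\mu(s)^2=\frac{1+\gamma s^2}{\gamma s^2(1+s^2)},\qquad
\bar\sigma(s)^2=1-\bar\mu(s)^2=\frac{1+s^2}{s^2(1+\gamma s^2)}.
\end{equation}
The signal strengths are estimated by $\hat S=\diag(\hat s_i)$, where
\begin{equation}\label{eq:shat}
\hat s_i^2=\frac{\gamma\lambda_i^2-1-\gamma
+\sqrt{(\gamma\lambda_i^2-1-\gamma)^2-4\gamma}}{2\gamma}.
\end{equation}

\subsection{Empirical Bayes denoising}

Let $\Theta\sim\pi$ and $X\mid\Theta\sim\cN(M\Theta,\Sigma)$ in $\R^k$, and put
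$q(x,\vartheta)=\frac12(x-M\vartheta)^\top\Sigma^{-1}(x-M\vartheta)$. The
negative log-likelihood, up to a term free of $\pi$, and the posterior mean are
\[
\ell(x\mid M,\Sigma,\pi)=-\log\int e^{-q(x,\vartheta)}\,\der\pi(\vartheta),
\qquad
\theta(x\mid M,\Sigma,\pi)=
\frac{\int\vartheta\,e^{-q(x,\vartheta)}\,\der\pi(\vartheta)}
{\int e^{-q(x,\vartheta)}\,\der\pi(\vartheta)}.
\]
Note that $\ell\geq0$. Functions act on matrices row by row,
$\langle\cdot\rangle$ is the average over rows, and $\der\theta$ is the Jacobian
in $x$. Given a class $\cP$ of priors, $\MLE(\bX\mid M,\Sigma,\cP)$ denotes any
$\pi\in\cP$ that minimizes $\langle\ell(\bX\mid M,\Sigma,\pi)\rangle$, either
exactly or up to an error that tends to $0$ as $n\to\infty$.

\subsection{The iteration and its state evolution}

EB-PCA starts from
\[
M_0=\diag(\mu(\hat s_i)),\qquad \Sigma_0=\diag(\sigma(\hat s_i)^2),\qquad
\bG^0=\bG,\qquad \bU^{-1}=\bF\Sigma_0^{1/2}.
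\]
For $t=0,1,2,\ldots$ it computes first
\begin{equation}\label{eq:right}
\begin{gathered}
\pi_t=\MLE(\bG^t\mid M_t,\Sigma_t,\cP),\qquad
v_t=\theta(\cdot\mid M_t,\Sigma_t,\pi_t),\qquad \bV^t=v_t(\bG^t),\\
\bF^t=\bY\bV^t-\gamma\,\bU^{t-1}\langle\der v_t(\bG^t)\rangle^\top,\qquad
\bar\Sigma_t=(\bV^t)^\top\bV^t/n,\qquad \bar M_t=\bar\Sigma_t\hat S,
\end{gathered}
\end{equation}
and then
\begin{equation}\label{eq:left}
\begin{gathered}
\bar\pi_t=\MLE(\bF^t\mid\bar M_t,\bar\Sigma_t,\cP),\qquad
u_t=\theta(\cdot\mid\bar M_t,\bar\Sigma_t,\bar\pi_t),\qquad \bU^t=u_t(\bF^t),\\
\bG^{t+1}=\bY^\top\bU^t-\bV^t\langle\der u_t(\bF^t)\rangle^\top,\qquad
\Sigma_{t+1}=(\bU^t)^\top\bU^t/n,\qquad M_{t+1}=\Sigma_{t+1}\hat S.
\end{gathered}
\end{equation}

The state evolution for the true priors $\bar\pi_*,\pi_*$ starts from
$M_{*,0}=\diag(\mu(s_i))$ and $\Sigma_{*,0}=\diag(\sigma(s_i)^2)$. It involves
random vectors in $\R^k$ with laws
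\begin{equation}\label{eq:laws}
V\sim\pi_*,\quad G^t\mid V\sim\cN(M_{*,t}V,\Sigma_{*,t}),\qquad
U\sim\bar\pi_*,\quad F^t\mid U\sim\cN(\bar M_{*,t}U,\bar\Sigma_{*,t}).
\end{equation}
With $V^t=\E[V\mid G^t]$, $U^t=\E[U\mid F^t]$ and $x^{\otimes2}=xx^\top$, the
recursion is
\begin{equation}\label{eq:SE}
\begin{aligned}
\bar\Sigma_{*,t}&=\gamma\,\E[(V^t)^{\otimes2}],&
\bar M_{*,t}&=\gamma\,\E[V^tV^\top]S=\bar\Sigma_{*,t}S,\\
\Sigma_{*,t+1}&=\E[(U^t)^{\otimes2}],&
M_{*,t+1}&=\E[U^tU^\top]S=\Sigma_{*,t+1}S.
\end{aligned}
\end{equation}
The last equality on each line follows from the tower property.

\section{Theoretical guarantees}\label{sec:theory}

We state the limit of the noise matrix, then the limit of the sample PCs, and
finally the theorem for EB-PCA.

\subsection{Assumptions}

Write $\bX\toW X$ if the empirical law of the rows of $\bX$ converges to the law
of $X$ in Wasserstein-2 distance, that is, weakly and with convergence of the
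second moment.

\begin{assumption}\label{assump}
In the model \eqref{eq:model}, $n,d\to\infty$ and the following hold.
\begin{enumerate}
\item[(a)] The entries of $\bW$ are independent $\cN(0,1/n)$ variables.
\item[(b)] $k$, $S$ and $\gamma$ are fixed, and $s_1>\cdots>s_k>\gamma^{-1/4}$.
\item[(c)] $\bU$ and $\bV$ are deterministic, $\bU\toW U\sim\bar\pi_*$ and
$\bV\toW V\sim\pi_*$, and $\E[UU^\top]=\E[VV^\top]=\Id$. The class $\cP$ of
probability distributions on $\R^k$ contains $\bar\pi_*$ and $\pi_*$.
\end{enumerate}
\end{assumption}

These are parts (a)--(c) of \cite[Assumption 5.1]{ZSF22}. Random $\bU,\bV$
independent of the noise are covered by conditioning.

Part (d) of that assumption, which we omit, asks that
$\theta(\cdot\mid M,\Sigma,\pi)$ be uniformly Lipschitz for $\pi$ in a weak
neighborhood of each member of $\cP$. It excludes the unrestricted NPMLE.
Indeed, for $k=M=\Sigma=1$ the prior $(1-R^{-1})\delta_0+R^{-1}\delta_R$ tends
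weakly to $\delta_0$ as $R\to\infty$, while its posterior mean has maximal slope
$R^2/4$.

The one result we take from random matrix theory is the bound
$\mathbb{P}[\|\bW\|>1+\sqrt\gamma+\varepsilon]\leq e^{-n\varepsilon^2/2}$ for
$\varepsilon>0$ \cite[Theorem II.13]{DS01}. It gives, almost surely,
\begin{equation}\label{eq:norm}
\limsup_{n\to\infty}\|\bW\|\leq1+\sqrt\gamma.
\end{equation}

\subsection{Limits of the noise matrix and the sample PCs}

Fix a realization of the whole sequence of matrices $\bW$, so that everything
computed from the data is deterministic. Let $I_n$ and $J_n$ be a uniformly
random row index and column index of $\bY$, defined for all $n$ on one auxiliary
probability space. For a sequence of matrices $\bX\in\R^{n\times m}$ with $m$
fixed, write
\[
\bX\toL X\qquad\text{if row $I_n$ of $\bX$ converges in $L^2$ to the random
vector $X\in\R^m$.}
\]
For $\bX\in\R^{d\times m}$, whose rows correspond to the columns of $\bY$, use
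$J_n$ instead. Row averages are expectations over the index. Hence, if
$\bX\toL X$ and $\bX'\toL X'$ with the index $I_n$, then
\begin{equation}\label{eq:inner}
(\bX,\bX')\toW(X,X'),\qquad n^{-1}\bX^\top\bX'\to\E[X(X')^\top].
\end{equation}
The same holds for $J_n$, with $d^{-1}$ in place of $n^{-1}$.

\begin{proposition}\label{prop:noise}
Under Assumption~\ref{assump}, for almost every realization, the auxiliary space
can be chosen to carry $U\sim\bar\pi_*$ and $V\sim\pi_*$, the $L^2$ spaces
$\cHb$ and $\cH$ of two $\sigma$-fields, and linear isometries
$\xi:\cH\to\cHb$ and $\eta:\cHb\to\cH$, with the following properties.
\begin{enumerate}
\item[(a)] The family $(\xi h)_{h\in\cH}$ is centered Gaussian and independent
of $U$. The family $(\eta h)_{h\in\cHb}$ is centered Gaussian and independent of
$V$.
\item[(b)] $\bU\toL U\in\cHb^k$ and $\bV\toL V\in\cH^k$. For each $h\in\cH$,
some sequence $\bx\in\R^d$ satisfies $\bx\toL h$.
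\item[(c)] For every sequence $\bx$, in $\R^d$ and $\R^n$ respectively,
\begin{align*}
\bx\toL h\in\cH\quad&\Longrightarrow\quad
\bW\bx\toL\sqrt\gamma\,\xi h+\gamma\,\eta^*h,\\
\bx\toL h\in\cHb\quad&\Longrightarrow\quad
\bW^\top\bx\toL\eta h+\gamma^{-1/2}\,\xi^*h,
\end{align*}
where $\xi^*$ and $\eta^*$ are the adjoints.
\end{enumerate}
\end{proposition}

Let these operators act on random vectors coordinatewise. Adding the signal
term of \eqref{eq:model} and using \eqref{eq:inner}, we obtain
\begin{align}
\bX\toL X\in\cH^m\quad&\Longrightarrow\quad
\bY\bX\toL\gamma\,\E[XV^\top]SU+\sqrt\gamma\,\xi X+\gamma\,\eta^*X,
\label{eq:Y}\\
\bX\toL X\in\cHb^m\quad&\Longrightarrow\quad
\bY^\top\bX\toL\E[XU^\top]SV+\eta X+\gamma^{-1/2}\,\xi^*X.
\label{eq:YT}
\end{align}
These two rules determine the sample PCs.

\begin{proposition}\label{prop:PCs}
Under Assumption~\ref{assump}, fix a realization for which \eqref{eq:norm} and
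the conclusions of Proposition~\ref{prop:noise} hold. Then $\hat S\to S$,
$\bF\toL F\in\cHb^k$ and $\bG\toL G\in\cH^k$, where
\begin{equation}\label{eq:fixed}
F_i=\bar\mu(s_i)U_i+\bar\sigma(s_i)\,\xi G_i,\qquad
G_i=\mu(s_i)V_i+\sigma(s_i)\,\eta F_i\qquad(i=1,\ldots,k).
\end{equation}
\end{proposition}

\subsection{State evolution and limiting risk of EB-PCA}

The following is \cite[Theorem 5.4]{ZSF22}, without the Lipschitz hypothesis.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assump}, the following holds almost surely for every fixed
$t\geq0$. Iteration $t$ of EB-PCA is well defined for all large $n$, the fitted
priors satisfy $\pi_t\to\pi_*$ and $\bar\pi_t\to\bar\pi_*$ weakly, and
\[
(\bU,\bF^t)\toW(U,F^t),\qquad(\bV,\bG^t)\toW(V,G^t),
\]
with limit laws given by \eqref{eq:laws} and \eqref{eq:SE}.
\end{theorem}

The same proof gives the limiting risks of \cite[Corollary 5.5]{ZSF22}.

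\begin{corollary}\label{cor:risk}
Under Assumption~\ref{assump}, almost surely for every fixed $t\geq0$,
\[
n^{-1}\|\bU^t-\bU\|_F^2\to\E\big\|U-\E[U\mid F^t]\big\|^2,\qquad
d^{-1}\|\bV^t-\bV\|_F^2\to\E\big\|V-\E[V\mid G^t]\big\|^2.
\]
\end{corollary}

\section{Conclusion}

EB-PCA depends on the noise in three ways: through its initialization, its
fitted priors and its repeated multiplications by $\bY$. Taking the limit of the
noise matrix before considering the algorithm handles all three together, and
leaves a linear fixed point equation and a lemma about likelihoods.

Like the original theorem, the result concerns a fixed number of iterations and
gives no rate. Gaussianity of $\bW$ is used only for \eqref{eq:norm} and
Proposition~\ref{prop:noise}, so the theorem extends to any noise model for
which those two statements can be established.

\appendix

\section{Proof preliminaries}\label{app:prelim}

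\paragraph{Notation and standard facts.}
We write $\|\cdot\|$ for the Euclidean or operator norm, and $C$ for constants
independent of $n$. A subscript $<j$ collects the terms with indices
$1,\ldots,j-1$, and likewise for $\leq j$. We use these textbook facts, with
$p\in\{1,2\}$.
\begin{itemize}
\item \emph{Skorokhod} \cite[Theorem 6.7]{Bil99}. Weakly convergent laws on a
Polish space can be realized by almost surely convergent random elements on one
probability space.
\item \emph{Scheff\'e and Vitali.} If $X_n\to X$ almost surely, then $X_n\to X$
in $L^p$ provided either that $\E\|X_n\|^p\to\E\|X\|^p<\infty$, or that
$\|X_n\|^p$ is dominated by a sequence converging in $L^1$.
\item \emph{Gaussian integration by parts.} If $(\zeta,Z)\in\R\times\R^k$ is
centered Gaussian, and $\phi$ is $C^1$ with $\phi$ and $\der\phi$ of polynomial
growth, then $\E[\zeta\,\phi(Z)]=\E[\der\phi(Z)]\,\E[\zeta Z]$.
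\end{itemize}

\subsection{Limit of the noise matrix}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Take $U\sim\bar\pi_*$, $V\sim\pi_*$ and standard Gaussian variables
$\bar Z_1,\bar Z_2,\ldots$ and $Z_1,Z_2,\ldots$, all independent. Let $\cHb$ and
$\cH$ consist of the square-integrable functions of
$(U,\bar Z_1,\bar Z_2,\ldots)$ and of $(V,Z_1,Z_2,\ldots)$, respectively.

\medskip\noindent\textbf{Step 1: Bases.}
The space $\cHb$ has an orthonormal basis $(a_j)_{j\geq1}$ in which $a_j$ is a
bounded continuous function of $(U,\bar Z_{<j})$. To see this, choose for each
$j$ countably many such functions that are dense in $L^2(U,\bar Z_{<j})$, and
merge them into one list. At stage $j$, apply Gram--Schmidt to the first listed
function of $(U,\bar Z_{<j})$ outside the span of $a_{<j}$. There is one, since
$\dim L^2(U,\bar Z_{<j})\geq j$. Each listed function has finitely many
predecessors, so it eventually lies in the span, and the system is complete.

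Choose a basis $b_j=b_j(V,Z_{<j})$ of $\cH$ in the same way, and define the
isometries by
\[
\xi b_j=\bar Z_j,\qquad \eta a_j=Z_j.
\]
They satisfy (a).

\medskip\noindent\textbf{Step 2: Exposing $\bW$ along the bases.}
For each $n$ and $j=1,2,\ldots$, define recursively
\begin{align*}
\ba_j&=\bPb_{j-1}\,a_j(\bU,\bzb_{<j}),&
\bzb_j&=\gamma^{-1/2}\,\bPb_{j-1}\bW\bb_j,\\
\bb_j&=\bP_{j-1}\,b_j(\bV,\bz_{<j}),&
\bz_j&=\bP_j\bW^\top\ba_j.
\end{align*}
Here $\bPb_j$ and $\bP_j$ project onto the orthogonal complements of
$\ba_{\leq j}$ in $\R^n$ and of $\bb_{\leq j}$ in $\R^d$. Let $\cF_j$ be
generated by $\bzb_{\leq j}$ and $\bz_{\leq j}$. Then $\ba_j,\bb_j,\bPb_j,\bP_j$
are $\cF_{j-1}$-measurable.

We claim that, given $\cF_j$, the matrix $\bW_j=\bPb_j\bW\bP_j$ has the law of
$\bPb_j\bW'\bP_j$, where $\bW'$ is an independent copy of $\bW$. This is trivial
for $j=0$. Assume it for $j-1$, and note that
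\[
\sqrt\gamma\,\bzb_j=\bW_{j-1}\bb_j,\qquad
\bz_j=\bP_j\bW_{j-1}^\top\ba_j,\qquad
\bW_j=\bPb_j\bW_{j-1}\bP_j.
\]
Given $\cF_{j-1}$, these three quantities are jointly Gaussian. They are
uncorrelated because $\bP_j\bb_j=0$ and $\bPb_j\ba_j=0$, and hence independent.
This proves the claim for $j$, and shows that
\begin{equation}\label{eq:conditional}
\bzb_j\mid\cF_{j-1}\sim\cN\big(0,\,d^{-1}\|\bb_j\|^2\,\bPb_{j-1}\big),\qquad
\bz_j\mid\cF_{j-1}\sim\cN\big(0,\,n^{-1}\|\ba_j\|^2\,\bP_j\big).
\end{equation}

\medskip\noindent\textbf{Step 3: Law of large numbers.}
We show by induction on $j$ that, almost surely,
\begin{equation}\label{eq:LLN}
(\bU,\bzb_{\leq j})\toW(U,\bar Z_{\leq j}),\qquad
(\bV,\bz_{\leq j})\toW(V,Z_{\leq j}).
\end{equation}
The case $j=0$ is Assumption~\ref{assump}(c). If \eqref{eq:LLN} holds for $j-1$,
then the Gram matrix of the vectors $n^{-1/2}a_i(\bU,\bzb_{<i})$, $i\leq j$,
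tends to $\Id$. Orthogonalizing them thus has a vanishing effect:
\begin{equation}\label{eq:GS}
n^{-1}\|\ba_j-a_j(\bU,\bzb_{<j})\|^2\to0,\qquad n^{-1}\|\ba_j\|^2\to1.
\end{equation}
The same holds for $\bb_j$, with $d$ in place of $n$.

By \eqref{eq:conditional}, after enlarging the probability space we may write
$\bzb_j=d^{-1/2}\|\bb_j\|\,\bPb_{j-1}\bzeta$, with $\bzeta\sim\cN(0,\Id)$
independent of $\cF_{j-1}$. The projection removes fewer than $j$ dimensions, so
chi-squared tail bounds and Borel--Cantelli give $n^{-1}\|\bzeta\|^2\to1$ and
$n^{-1}\|\bzb_j-\bzeta\|^2\to0$. For bounded continuous $\psi$, put
$\tilde\psi=\E[\psi(\cdot,\bar Z_j)]$, which is also bounded and continuous.
Hoeffding's inequality given $\cF_{j-1}$, Borel--Cantelli and the induction
hypothesis give, almost surely,
\[
\langle\psi(\bU,\bzb_{<j},\bzeta)\rangle
=\langle\tilde\psi(\bU,\bzb_{<j})\rangle+o(1)\to\E[\psi(U,\bar Z_{\leq j})].
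\]
Countably many $\psi$ determine weak convergence, so the first half of
\eqref{eq:LLN} follows. The second half is proved in the same way.

\medskip\noindent\textbf{Step 4: Coupling the indices.}
Fix a realization satisfying \eqref{eq:norm}, and \eqref{eq:LLN} for all $j$.
For $i$ uniform on $\{1,\ldots,n\}$, take row $i$ of
$(\bU,\bzb_1,\bzb_2,\ldots)$ and prefix the label $i/n^2$. This random element
of $\R^{\mathbb N}$ converges in law to $(0,U,\bar Z_1,\bar Z_2,\ldots)$.
Skorokhod's theorem realizes this convergence almost surely, and the label
defines $I_n$. Construct $J_n$ likewise, take the product of the two spaces, and
regard the objects of Step 1 as defined on it. Second moments converge by
\eqref{eq:LLN}, so
\[
\bU\toL U,\qquad\bV\toL V,\qquad\bzb_j\toL\bar Z_j,\qquad\bz_j\toL Z_j.
\]
By \eqref{eq:GS} and bounded convergence, also $\ba_j\toL a_j$ and
$\bb_j\toL b_j$.

\medskip\noindent\textbf{Step 5: The action of $\bW$.}
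We have $\ba_i^\top\bW\bb_j=\bz_i^\top\bb_j$ for $i<j$, and
$\ba_j^\top\bW\bb_i=\sqrt\gamma\,\bzb_i^\top\ba_j$ for $i\leq j$. Expanding the
projections in the definitions of $\bzb_j$ and $\bz_j$ therefore gives, for
large $n$,
\begin{equation}\label{eq:identities}
\begin{aligned}
\bW\bb_j&=\sqrt\gamma\,\bzb_j+\sum_{i<j}\frac{\bz_i^\top\bb_j}{\|\ba_i\|^2}\,\ba_i
&&\toL\ \sqrt\gamma\,\bar Z_j+\gamma\sum_{i<j}\E[Z_ib_j]\,a_i,\\
\bW^\top\ba_j&=\bz_j+\sqrt\gamma\sum_{i\leq j}
\frac{\bzb_i^\top\ba_j}{\|\bb_i\|^2}\,\bb_i
&&\toL\ Z_j+\gamma^{-1/2}\sum_{i\leq j}\E[\bar Z_ia_j]\,b_i.
\end{aligned}
\end{equation}
For $i\geq j$, independence gives $\E[Z_ib_j]=\E[\bar Z_ia_j]=0$. The two sums
on the right are thus the full basis expansions of $\eta^*b_j$ and $\xi^*a_j$.
This proves (c) for the sequences $\bb_j$ and $\ba_j$.

Now let $h\in\cH$ and $\varepsilon>0$. Choose a finite linear combination $h'$
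of the $b_j$ within $\varepsilon$ of $h$, and let $\bx'\toL h'$ be the same
combination of the $\bb_j$. The best approximation $\E[h\mid J_n]$ to $h$ by a
function of $J_n$ then has error at most $\varepsilon+o(1)$. Since $\varepsilon$
is arbitrary, $\E[h\mid J_n]\to h$ in $L^2$, which completes (b). For any
sequence $\bx\toL h$ we have $d^{-1/2}\|\bx-\bx'\|\leq\varepsilon+o(1)$. By
\eqref{eq:norm} and (c) for $\bx'$, entry $I_n$ of $\bW\bx$ is within
$C\varepsilon+o(1)$ of $\sqrt\gamma\,\xi h+\gamma\,\eta^*h$ in $L^2$, where $C$
depends only on $\gamma$. This proves (c) for $\bW$, and the argument for
$\bW^\top$ is the same.
\end{proof}

\subsection{Singular vectors of the spiked matrix}

\begin{proof}[Proof of Proposition~\ref{prop:PCs}]
Fix $i$, and abbreviate $s=s_i$, $\sigma=\sigma(s_i)$, and so on. Put
$\lambda_*=\sigma(1+s^2)$. From \eqref{eq:sigma},
\begin{equation}\label{eq:algebra}
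\sigma\bar\sigma=\frac1{\sqrt\gamma s^2}<1,\qquad
\bar\mu=\sqrt\gamma s\bar\sigma\mu,\qquad \mu=s\sigma\bar\mu,\qquad
\lambda_*=\frac1{\sqrt\gamma\bar\sigma}+\sigma
=\frac1\sigma+\frac{\bar\sigma}{\sqrt\gamma}.
\end{equation}
Substituting one equation of \eqref{eq:fixed} into the other gives a contraction
of ratio $\sigma\bar\sigma$, so \eqref{eq:fixed} has a unique solution
$(F_i,G_i)\in\cHb\times\cH$. By Proposition~\ref{prop:noise}(a), the coordinates
of $U$ are orthogonal to the range of $\xi$, and those of $V$ to the range of
$\eta$. Hence
\[
\E[F_iU]=\bar\mu e_i,\qquad\E[G_iV]=\mu e_i,\qquad
\xi^*F_i=\bar\sigma G_i,\qquad\eta^*G_i=\sigma F_i,
\]
where $e_i$ is the $i$th standard basis vector of $\R^k$. Moreover
$\E G_i^2-1=\sigma^2(\E F_i^2-1)=\sigma^2\bar\sigma^2(\E G_i^2-1)$, so
$\E G_i^2=1$.

By Proposition~\ref{prop:noise}(b), there is a sequence $\bx\toL G_i$. Applying
\eqref{eq:Y}, then \eqref{eq:YT}, and using \eqref{eq:algebra},
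\begin{align}
\bY\bx&\toL\gamma s\mu\,U_i+\sqrt\gamma\,\xi G_i+\gamma\sigma F_i
=\Big(\frac{\sqrt\gamma}{\bar\sigma}+\gamma\sigma\Big)F_i=\gamma\lambda_*F_i,
\label{eq:Yx}\\
\frac{\bY^\top\bY\bx}{\gamma\lambda_*}
&\toL s\bar\mu\,V_i+\eta F_i+\frac{\bar\sigma}{\sqrt\gamma}G_i
=\Big(\frac1\sigma+\frac{\bar\sigma}{\sqrt\gamma}\Big)G_i=\lambda_*G_i.\notag
\end{align}
Setting $\rho_i=\gamma\lambda_*^2=1+\gamma+\gamma s_i^2+s_i^{-2}$, we conclude
that
\begin{equation}\label{eq:approx}
d^{-1}\|\bx\|^2\to1,\qquad d^{-1}\|\bY^\top\bY\bx-\rho_i\bx\|^2\to0.
\end{equation}

Thus $\bY^\top\bY$ has an eigenvalue within $o(1)$ of each $\rho_i$. By
Assumption~\ref{assump}(b), $\rho_1>\cdots>\rho_k>(1+\sqrt\gamma)^2$. Since
$\bY$ agrees with $\bW$ on the kernel of $\bV^\top$, at most $k$ eigenvalues
exceed $\|\bW\|^2$. With \eqref{eq:norm}, this shows that
$\gamma\lambda_i^2\to\rho_i$, and that all other eigenvalues stay bounded away
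from $\rho_i$. Substitution in \eqref{eq:shat} gives $\hat s_i\to s_i$.

Expanding \eqref{eq:approx} in an eigenbasis now gives
$d^{-1}\|\bx-c_n\bg_i\|^2\to0$ for scalars $c_n$ with $c_n^2\to1$. As
$d^{-1}\bv_i^\top\bx\to\mu>0$ and $\bv_i^\top\bg_i\geq0$, we have $c_n\to1$, and
so $\bg_i\toL G_i$. Finally $\bff_i=\pm\bY\bg_i/(\gamma\lambda_i)$, and
\eqref{eq:Yx} with $\bx=\bg_i$ gives $\bY\bg_i/(\gamma\lambda_i)\toL F_i$. The
sign is eventually $+$ because $\E[U_iF_i]=\bar\mu>0$.
\end{proof}

\section{Analysis of the NPMLE}\label{app:NPMLE}

In our application of the next lemma, $X_n$ is a random row of an iterate.
Condition \eqref{eq:NPMLE} then holds for the NPMLE, because the true prior is
one of its competitors.

\begin{lemma}\label{lem:NPMLE}
Let $\Theta\sim\pi_*$ have finite second moment, and let
$X\mid\Theta\sim\cN(M_*\Theta,\Sigma_*)$ with $M_*$ and $\Sigma_*$ invertible.
Suppose that $X_n\to X$ in $L^2$, and that deterministic parameters
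$(M_n,\Sigma_n)\to(M_*,\Sigma_*)$ and probability distributions $\pi_n$ satisfy
\begin{equation}\label{eq:NPMLE}
\E\,\ell(X_n\mid M_n,\Sigma_n,\pi_n)\leq
\E\,\ell(X_n\mid M_n,\Sigma_n,\pi_*)+o(1).
\end{equation}
Put $\theta_n=\theta(\cdot\mid M_n,\Sigma_n,\pi_n)$ and
$\theta_*=\theta(\cdot\mid M_*,\Sigma_*,\pi_*)$. Then $\pi_n\to\pi_*$ weakly, and
\[
\theta_n(X_n)\to\theta_*(X)\ \text{ in }L^2,\qquad
\der\theta_n(X_n)\to\der\theta_*(X)\ \text{ in }L^1.
\]
Moreover, $\|\theta_*(x)\|^2+\|\der\theta_*(x)\|\leq C(1+\|x\|^2)$.
\end{lemma}

\begin{proof}
Write $q_n$ and $\ell_n(x,\pi)$ for $q$ and $\ell$ with parameters
$(M_n,\Sigma_n)$, and similarly $q_*$ and $\ell_*$. For all large $n$, and also
with $*$ in place of $n$,
\begin{equation}\label{eq:bounds}
\|\vartheta\|^2\leq C\big(\|x\|^2+q_n(x,\vartheta)\big),\qquad
0\leq\ell_n(x,\pi_*)\leq\int q_n(x,\vartheta)\,\der\pi_*(\vartheta)
\leq C(1+\|x\|^2).
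\end{equation}
The first bound uses invertibility of $M_*$, and the second Jensen's inequality.

It suffices to show that every subsequence has a further subsequence along which
the claimed limits hold. We may therefore assume that $X_n\to X$ almost surely
and, by Helly's theorem, that $\pi_n$ converges vaguely to a measure $\pi$ of
mass at most $1$. If $p$ is a polynomial and $x_n\to x$, then by
\eqref{eq:bounds} the functions $p\,e^{-q_n(x_n,\cdot)}$ converge uniformly to
$p\,e^{-q_*(x,\cdot)}$, which vanishes at infinity. Hence, almost surely,
\begin{equation}\label{eq:moments}
\int p(\vartheta)\,e^{-q_n(X_n,\vartheta)}\,\der\pi_n(\vartheta)\to
\int p(\vartheta)\,e^{-q_*(X,\vartheta)}\,\der\pi(\vartheta).
\end{equation}
In particular $\ell_n(X_n,\pi_n)\to\ell_*(X,\pi)$ in $[0,\infty]$. Likewise
$\ell_n(X_n,\pi_*)\to\ell_*(X,\pi_*)$, and by \eqref{eq:bounds} this second
convergence holds also in $L^1$.

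\medskip\noindent\textbf{Step 1: Consistency.}
By Fatou's lemma and \eqref{eq:NPMLE},
\begin{equation}\label{eq:fatou}
\E\,\ell_*(X,\pi)\leq\liminf_n\E\,\ell_n(X_n,\pi_n)
\leq\limsup_n\E\,\ell_n(X_n,\pi_n)\leq\E\,\ell_*(X,\pi_*)<\infty.
\end{equation}
Let $f_\pi$ be the mixture of the $\cN(M_*\vartheta,\Sigma_*)$ densities with
respect to $\pi$, and put $r=f_\pi(X)/f_{\pi_*}(X)$. Since $X$ has the positive
density $f_{\pi_*}$, we have $\E r\leq1$, while \eqref{eq:fatou} says that
$\E\log r\geq0$. As $\log r<r-1$ unless $r=1$, it follows that
$f_\pi=f_{\pi_*}$ almost everywhere. The Fourier transform of a Gaussian does
not vanish and $M_*$ is invertible, so $\pi=\pi_*$. Vague convergence to a
probability distribution is weak convergence, which proves the first claim.

\medskip\noindent\textbf{Step 2: The posterior mean and its Jacobian.}
All inequalities between expectations in \eqref{eq:fatou} are now equalities.
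By Scheff\'e's lemma, $\ell_n(X_n,\pi_n)$ converges in $L^1$. Let $\nu$ be the
posterior given $x$, namely the probability measure proportional to
$e^{-q_n(x,\cdot)}\pi_n$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int q_n(x,\vartheta)\,\der\nu(\vartheta)
\leq\log\int e^{q_n(x,\vartheta)}\,\der\nu(\vartheta)=\ell_n(x,\pi_n).
\end{equation}
The mean of $\nu$ is $\theta_n(x)$, and differentiation under the integral gives
$\der\theta_n(x)=\operatorname{Cov}(\nu)M_n^\top\Sigma_n^{-1}$. Hence, by
\eqref{eq:bounds} and \eqref{eq:jensen},
\begin{equation}\label{eq:dominate}
\|\theta_n(x)\|^2+\|\der\theta_n(x)\|
\leq C\int\|\vartheta\|^2\,\der\nu(\vartheta)
\leq C'\big(\|x\|^2+\ell_n(x,\pi_n)\big).
\end{equation}
At $x=X_n$, the right side converges in $L^1$. By \eqref{eq:moments} with
$\deg p\leq2$, we have $\theta_n(X_n)\to\theta_*(X)$ and
$\der\theta_n(X_n)\to\der\theta_*(X)$ almost surely. Vitali's theorem upgrades
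these limits to $L^2$ and $L^1$, respectively. Finally, \eqref{eq:dominate}
holds with $*$ in place of $n$, and \eqref{eq:bounds} then gives the growth
bound.
\end{proof}

\section{State evolution of EB-PCA}\label{app:SE}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:risk}]
Fix a realization as in Proposition~\ref{prop:PCs}. We prove the following two
statements by induction.
\begin{itemize}
\item[$H_t$:] $(M_t,\Sigma_t)\to(M_{*,t},\Sigma_{*,t})$, both limits are
invertible, and
\[
\bU^{t-1}\toL U^{t-1}\in\cHb^k,\qquad
\E[(U^{t-1})^{\otimes2}]=\Sigma_{*,t},\qquad
\bG^t\toL G^t=M_{*,t}V+\eta U^{t-1}.
\]
\item[$\bar H_t$:] $(\bar M_t,\bar\Sigma_t)\to(\bar M_{*,t},\bar\Sigma_{*,t})$,
both limits are invertible, and
\[
\bV^t\toL V^t\in\cH^k,\qquad
\gamma\,\E[(V^t)^{\otimes2}]=\bar\Sigma_{*,t},\qquad
\bF^t\toL F^t=\bar M_{*,t}U+\sqrt\gamma\,\xi V^t.
\]
\end{itemize}
Since $\xi$ and $\eta$ are isometries, Proposition~\ref{prop:noise}(a) shows
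that these pairs $(V,G^t)$ and $(U,F^t)$ have the laws \eqref{eq:laws}.

\medskip\noindent\textbf{Step 1: $H_0$.}
This is Proposition~\ref{prop:PCs}, with $U^{-1}=\Sigma_{*,0}^{1/2}F$ and
$\E[FF^\top]=\lim n^{-1}\bF^\top\bF=\Id$.

\medskip\noindent\textbf{Step 2: $H_t\Rightarrow\bar H_t$.}
Apply Lemma~\ref{lem:NPMLE} to row $J_n$ of $\bG^t$, with
$\theta_*=\theta(\cdot\mid M_{*,t},\Sigma_{*,t},\pi_*)$. It gives
$\pi_t\to\pi_*$ weakly, and
\[
\bV^t\toL V^t=\theta_*(G^t)=\E[V\mid G^t]\in\cH^k,\qquad
\langle\der v_t(\bG^t)\rangle\to B=\E[\der\theta_*(G^t)].
\]
By \eqref{eq:inner}, \eqref{eq:SE} and $\hat S\to S$, we get
$(\bar M_t,\bar\Sigma_t)\to(\bar M_{*,t},\bar\Sigma_{*,t})$. The matrix
$\E[V^t(G^t)^\top]=\E[V(G^t)^\top]=M_{*,t}^\top$ is invertible, so no nontrivial
linear combination of the coordinates of $V^t$ vanishes almost surely. Hence
$\bar\Sigma_{*,t}$ and $\bar M_{*,t}=\bar\Sigma_{*,t}S$ are invertible.

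For $h\in\cHb$, apply Gaussian integration by parts conditionally on $V$, as the
growth bound of Lemma~\ref{lem:NPMLE} permits:
\[
\E[h\cdot\eta^*V^t]
=\E\big[\eta h\cdot\theta_*(M_{*,t}V+\eta U^{t-1})\big]
=B\,\E[\eta h\cdot\eta U^{t-1}]=\E[h\cdot BU^{t-1}].
\]
Thus $\eta^*V^t=BU^{t-1}$. By \eqref{eq:right} and \eqref{eq:Y},
\[
\bF^t\toL\gamma\,\E[V^tV^\top]SU+\sqrt\gamma\,\xi V^t
+\gamma\,\eta^*V^t-\gamma BU^{t-1}
=\bar M_{*,t}U+\sqrt\gamma\,\xi V^t.
\]

\medskip\noindent\textbf{Step 3: $\bar H_t\Rightarrow H_{t+1}$.}
Apply Lemma~\ref{lem:NPMLE} to row $I_n$ of $\bF^t$, with
$\bar\theta_*=\theta(\cdot\mid\bar M_{*,t},\bar\Sigma_{*,t},\bar\pi_*)$. It
gives $\bar\pi_t\to\bar\pi_*$ weakly, $\bU^t\toL U^t=\E[U\mid F^t]\in\cHb^k$, and
$\langle\der u_t(\bF^t)\rangle\to\bar B=\E[\der\bar\theta_*(F^t)]$. As in Step 2,
$(M_{t+1},\Sigma_{t+1})\to(M_{*,t+1},\Sigma_{*,t+1})$, and the limits are
invertible because $\E[U^t(F^t)^\top]=\bar M_{*,t}^\top$ is. Integration by
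parts now gives $\xi^*U^t=\sqrt\gamma\,\bar BV^t$. By \eqref{eq:left} and
\eqref{eq:YT},
\[
\bG^{t+1}\toL\E[U^tU^\top]SV+\eta U^t+\gamma^{-1/2}\xi^*U^t-\bar BV^t
=M_{*,t+1}V+\eta U^t.
\]

This completes the induction. Invertibility of the limits makes each iteration
well defined for large $n$, and Steps 2 and 3 established consistency of the
priors. The Wasserstein limits in Theorem~\ref{thm:main} follow from
\eqref{eq:inner}. So does Corollary~\ref{cor:risk}, since
$\bU^t-\bU\toL U^t-U$ and $\bV^t-\bV\toL V^t-V$.
\end{proof}

{\small
\begin{thebibliography}{CCFF22}

\bibitem[BGN12]{BGN12}
F.~Benaych-Georges and R.~R. Nadakuditi.
The singular values and vectors of low rank perturbations of large rectangular
random matrices. \emph{J. Multivariate Anal.}, 111:120--135, 2012.

\bibitem[Bil99]{Bil99}
P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second
edition, 1999.

\bibitem[BM11]{BM11}
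M.~Bayati and A.~Montanari.
The dynamics of message passing on dense graphs, with applications to compressed
sensing. \emph{IEEE Trans. Inform. Theory}, 57:764--785, 2011.

\bibitem[Bol14]{Bol14}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the
Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem[CCFF22]{CCFF22}
L.~Chizat, M.~Colombo, X.~Fern\'andez-Real, and A.~Figalli.
Infinite-width limit of deep linear neural networks. arXiv:2211.16980, 2022.

\bibitem[CDI26]{CDI26}
J.~Chen, N.~Deb, and N.~Ignatiadis.
Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599, 2026.

\bibitem[DS01]{DS01}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces. In \emph{Handbook of
the Geometry of Banach Spaces}, volume I, pages 317--366. North-Holland, 2001.

\bibitem[HZ26]{HZ26}
Q.~Han and C.-H. Zhang.
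Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596, 2026.

\bibitem[JM13]{JM13}
A.~Javanmard and A.~Montanari.
State evolution for general approximate message passing algorithms, with
applications to spatial coupling. \emph{Inf. Inference}, 2:115--144, 2013.

\bibitem[JZ09]{JZ09}
W.~Jiang and C.-H. Zhang.
General maximum likelihood empirical Bayes estimation of normal means.
\emph{Ann. Statist.}, 37:1647--1684, 2009.

\bibitem[KW56]{KW56}
J.~Kiefer and J.~Wolfowitz.
Consistency of the maximum likelihood estimator in the presence of infinitely
many incidental parameters. \emph{Ann. Math. Statist.}, 27:887--906, 1956.

\bibitem[Lu21]{Lu21}
Y.~M. Lu.
Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian
and random orthogonal ensembles. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

\bibitem[LW22]{LW22}
G.~Li and Y.~Wei.
A non-asymptotic framework for approximate message passing in spiked models.
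arXiv:2208.03313, 2022.

\bibitem[MV21a]{MV21a}
A.~Montanari and R.~Venkataramanan.
Estimation of low-rank matrices via approximate message passing.
\emph{Ann. Statist.}, 49:321--345, 2021.

\bibitem[MV21b]{MV21b}
M.~Mondelli and R.~Venkataramanan.
PCA initialization for approximate message passing in rotationally invariant
models. arXiv:2106.02356, 2021.

\bibitem[MW22]{MW22}
A.~Montanari and Y.~Wu.
Statistically optimal first order algorithms: a proof via orthogonalization.
arXiv:2201.05101, 2022.

\bibitem[NLSS26]{NLSS26}
S.~Nandy, S.~Lahiry, P.~Sur, and S.~Sen.
DAIF: a data-driven intermediate fusion framework for multimodal supervised
learning via approximate message passing. arXiv:2608.02769, 2026.

\bibitem[NM24]{NM24}
S.~Nandy and Z.~Ma.
Multimodal data integration and cross-modal querying via orchestrated
approximate message passing. arXiv:2407.19030, 2024.

\bibitem[Pau07]{Pau07}
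D.~Paul.
Asymptotics of sample eigenstructure for a large dimensional spiked covariance
model. \emph{Statist. Sinica}, 17:1617--1642, 2007.

\bibitem[Ree25]{Ree25}
G.~Reeves.
Dimension-free bounds for generalized first-order methods via Gaussian coupling.
arXiv:2508.10782, 2025.

\bibitem[SG20]{SG20}
S.~Saha and A.~Guntuboyina.
On the nonparametric maximum likelihood estimator for Gaussian location mixture
densities with application to Gaussian denoising.
\emph{Ann. Statist.}, 48:738--762, 2020.

\bibitem[Wal49]{Wal49}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Ann. Math. Statist.}, 20:595--601, 1949.

\bibitem[Yan20]{Yan20}
G.~Yang. Tensor Programs III: neural matrix laws. arXiv:2009.10685, 2020.

\bibitem[YL23]{YL23}
G.~Yang and E.~Littwin.
Tensor Programs IVb: adaptive optimization in the infinite-width limit.
arXiv:2308.01814, 2023.

\bibitem[Zha26]{Zha26}
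Y.~Zhang.
Eigenvalue and eigenvector approximation for random matrices using low-degree
polynomials. arXiv:2609.28781, 2026.

\bibitem[ZJVM23]{ZJVM23}
Y.~Zhang, H.~C. Ji, R.~Venkataramanan, and M.~Mondelli.
Spectral estimators for structured generalized linear models via approximate
message passing. arXiv:2308.14507, 2023.

\bibitem[ZSF22]{ZSF22}
X.~Zhong, C.~Su, and Z.~Fan.
Empirical Bayes PCA in high dimensions.
\emph{J. R. Stat. Soc. Ser. B}, 84:853--878, 2022.
Statement numbers refer to arXiv:2012.11676.

\bibitem[ZWF21]{ZWF21}
X.~Zhong, T.~Wang, and Z.~Fan.
Approximate message passing for orthogonally invariant ensembles: multivariate
non-linearities and spectral initialization. arXiv:2110.02318, 2021.

\end{thebibliography}
}

\end{document}
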